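\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Wpn}{W_{pn}}

\begin{document}

\begin{center}
{\large\bf A short proof of the uniform extreme law\\[2pt] for pairwise sample correlations}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Pairwise screening of covariates requires a threshold that the sample correlations of independent variables rarely exceed. Gong, Zhang and Liu obtained one from a limit law for the largest absolute sample correlation among $p$ independent Gaussian covariates, valid as $p\to\infty$ uniformly over all sample sizes $n\ge3$. We give a short, self-contained proof of their theorem. A birthday-problem recursion takes the place of the Chen--Stein method. One concavity inequality, whose bounds do not involve $n$, takes the place of all asymptotics of Beta functions. The same proof shows that the error in the distribution function is $O(\log\log p/\log p)$, uniformly in its argument and in $n$. This order cannot be improved.

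\medskip
\noindent{\it Key words and phrases: Birthday Problem, Coherence, Pairwise Screening, Uniform Convergence}
\end{quotation}

\section{Introduction}

Data sets in genomics and imaging often record many more variables than subjects. In such data, some pairs of variables look strongly correlated purely by chance. A procedure that exploits correlation between covariates must therefore know how large a sample correlation can be when all the covariates are independent.

The largest absolute sample correlation among $p$ variables observed $n$ times is called the coherence, and it has a long literature. \citet{jiang04} found its limit law when $p$ and $n$ are comparable. For spherical data, \citet{cai12} allowed $p$ to grow at any rate as $n\to\infty$, with separate theorems according to whether $(\log p)/n$ tends to zero, a positive constant or infinity. \citet{cai13} studied the corresponding problem for angles between random points on a sphere, in both fixed and growing dimension. The standard tool in this area is the Chen--Stein Poisson approximation of \citet{arratia89}; see \citet{hansen26} for a recent example.

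A given data set does not reveal which regime it belongs to. For the largest correlation between one response and $p$ covariates, which is a maximum of independent variables, \citet{zhang17} resolved this difficulty by finding normalizing constants that work uniformly in $n$. \citet[Theorem~1]{gong19} established the analogous uniform law for the coherence. That theorem is the main theoretical result of their paper, and it sets the correlation threshold in their variable selection method. Its proof combines the Chen--Stein theorem with expansions of a Beta tail and of the normalizing constants, all of which must hold uniformly in $n$.

In this paper, we prove the theorem of Gong, Zhang and Liu without either ingredient. The only distributional input is the classical Beta law of a single squared correlation. We handle the dependence between pairs by adding the covariates one at a time, as in the birthday problem. We handle the uniformity by a change of variable, after which both the tail and its normalizing constant lie between bounds that are free of $n$.

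Section~\ref{sec:law} states the theorem, and Section~\ref{sec:compare} describes the argument and its relation to earlier work. Section~\ref{sec:disc} concludes. Complete proofs are given in the Appendix.

\section{Extreme law of the pairwise sample correlations}

Let $X_1,\dots,X_p$ be independent Gaussian covariates with arbitrary means and positive variances, and take $n\ge3$ independent observations of each. Write $\rho_{ij}$ for the Pearson sample correlation of $X_i$ and $X_j$, and let $\Wpn=\max_{1\le i<j\le p}|\rho_{ij}|$.

\subsection{Uniform convergence for Gaussian covariates}\label{sec:law}

Put $m=(n-2)/2$. In this notation the normalizing constants of \citet{gong19} are
\[
c_{p,n}=\Big\{mB(\tfrac12,m)\sqrt{1-p^{-2/m}}\Big\}^{1/m},\qquad
a_{p,n}=1-p^{-2/m}c_{p,n},\qquad
b_{p,n}=\frac{p^{-2/m}c_{p,n}}{m},
\]
where $B$ is the Beta function. Their approximating distribution function is
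\[
F_n(x)=
\begin{cases}
\exp\{-\tfrac12(1-x/m)^m\}, & x\le m,\\
1, & x>m.
\end{cases}
\]
We measure the error of the approximation by
\[
\Delta_p=\sup_{n\ge3}\ \sup_{x\in\mathbb R}\
\Big|\PP\Big(\frac{\Wpn^2-a_{p,n}}{b_{p,n}}\le x\Big)-F_n(x)\Big|.
\]

\begin{theorem}\label{thm:main}
As $p\to\infty$, $\Delta_p=O(\log\log p/\log p)$. In particular, $\Delta_p\to0$.
\end{theorem}

Theorem~1 of \citet{gong19} asserts that the difference above tends to zero for each $x$, uniformly in $n\ge3$. It is therefore contained in Theorem~\ref{thm:main}. The following complement, which the proof of the theorem does not use, shows that the rate is the correct one.

\begin{proposition}\label{prop:sharp}
There is $c>0$ such that $\Delta_p\ge c\log\log p/\log p$ for all large $p$.
\end{proposition}

\subsection{The argument and its relation to earlier work}\label{sec:compare}

Let $q=\PP(\rho_{12}^2>t)$. Like earlier proofs, ours shows that $\PP(\Wpn^2\le t)$ is close to $\exp\{-\binom p2q\}$ and then evaluates $q$. Both steps become elementary.

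For the first step, \citet{cai12} observed that the $\rho_{ij}$ are pairwise independent and applied the Chen--Stein theorem to the $\binom p2$ pairs. \citet{gong19} did the same. We instead count the large correlations created by one new covariate. Conditioning on the old covariates gives the mean of this count, and conditioning on the new one gives its second moment. These two moments yield a recursion for the probability that no correlation is large (Lemma~\ref{lem:birthday}).

The resulting bound is of a known type: see \citet{silverman78}, and \citet[Theorem~2.1]{lao08} for a general version obtained from Stein's method. Adding points one at a time is also a classical idea. The closest use we know is that of \citet{perkins16}, who combined it with inclusion--exclusion to prove birthday inequalities for hard spheres. He estimates overlaps conditionally on the absence of earlier close pairs. We need only an additive error, so the unconditional second moment is enough.

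The uniformity in $n$ is decided in the second step. \citet{gong19} use a leading-term expansion of the incomplete Beta integral, together with the estimate
\[
\frac{1-p^{-2/m}}{a_{p,n}}=1+O\Big(\frac{\log\log p}{\log p}\Big)
\]
and a bound on $b_{p,n}/a_{p,n}$. Their appendix takes these estimates, and their uniformity, as known. The related theorem of \citet{zhang17} draws on results on spherical caps from the packing literature.

We work on the scale $\log(1-\rho^2)$, on which \citet{cai12} stated their limits. The variable $-m\log(1-\rho_{12}^2)$ has density proportional to $e^{-z}h(z)$, where, by concavity,
\[
h(z)\ \text{ lies between }\ 1\ \text{ and }\ \sqrt{2(\log p)/z}\qquad\text{for every } n.
\]
Moreover, $c_{p,n}^m$ is exactly the integral of $e^{-z}h(z)$ over $(0,\infty)$. Integrating this one inequality over the half-line controls the normalizing constant, and integrating it over a tail controls $q$ (Lemma~\ref{lem:tail}). No estimate of a Gamma function ratio is needed, and the size of $n$ is never compared with that of $\log p$.

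\section{Discussion}\label{sec:disc}

The uniform law for the coherence follows from two-term inclusion--exclusion and the concavity of $1-e^{-z}$. The proof also explains why one normalization serves all sample sizes. The two bounds on $h$ are its limits as $m\to0$ and as $m\to\infty$, and they agree at $z=2\log p$, near which the maximum falls.

Normality is used only to make the centered and normalized columns uniform on a sphere. The results therefore hold unchanged for independent, spherically distributed columns with no atom at zero, which is the setting of \citet{cai12}. We have not revisited the results of \citet{gong19} on R squared screening and selection consistency.

\appendix
\section{Technical Proofs}

After centering and division by its population standard deviation, the vector of observations of $X_j$ is standard Gaussian in the $(n-1)$-dimensional space orthogonal to $(1,\dots,1)^T$. Let $\bu_j$ be this vector scaled to length one. Then $\bu_1,\dots,\bu_p$ are independent and $\rho_{ij}=\bu_i^T\bu_j$. By rotation invariance, for every fixed unit vector $\bv$ in that space,
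\begin{equation}\label{eq:beta}
(\bv^T\bu_j)^2\ \overset{d}{=}\ \frac{\xi_1^2}{\xi_1^2+\dots+\xi_{n-1}^2}\ \sim\ \mathrm{Beta}(\tfrac12,m),
\end{equation}
where the $\xi_i$ are independent standard normal variables. In particular, $\rho_{12}^2$ has this law.

\begin{lemma}\label{lem:birthday}
Let $t\in\mathbb R$ and $q=\PP(\rho_{12}^2>t)$. Then
$\big|\PP(\Wpn^2\le t)-e^{-\binom p2q}\big|\le p^3q^2/6$.
\end{lemma}

\begin{proof}
Let $A_k$ be the event that $\rho_{ij}^2\le t$ for all $i<j\le k$, and let $P_k=\PP(A_k)$. For $1\le k<p$, let $N$ be the number of $i\le k$ with $\rho_{i,k+1}^2>t$, so that $A_{k+1}=A_k\cap\{N=0\}$.

We use \eqref{eq:beta} twice. Given $\bu_1,\dots,\bu_k$, the mean of $N$ is $kq$, so $\EE\{NI(A_k)\}=kqP_k$. Given $\bu_{k+1}$, the law of $N$ is $\mathrm{Binomial}(k,q)$, so $\EE\binom N2=\binom k2q^2$. Multiplying
\[
0\le I(N=0)-(1-N)\le\binom N2
\]
by the indicator $I(A_k)$ and taking expectations, we get
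\[
0\le P_{k+1}-(1-kq)P_k\le (kq)^2/2.
\]
The number $e^{-kq}P_k-(1-kq)P_k$ lies in the same interval, so $|P_{k+1}-e^{-kq}P_k|\le(kq)^2/2$. Hence $d_k=|P_k-e^{-\binom k2q}|$ satisfies $d_1=0$ and $d_{k+1}\le d_k+(kq)^2/2$. Summing over $k<p$ gives $d_p\le p^3q^2/6$.
\end{proof}

Next define
\[
L=2\log p,\qquad K=c_{p,n}^m,\qquad t_y=1-(Ky/p^2)^{1/m}\quad(y>0).
\]

\begin{lemma}\label{lem:tail}
Let $y>0$ and $D=|\log y|+\log(1+\sqrt{\pi L})$. If $D<L$, then for every $n\ge3$,
\[
\Big|\frac{p^2}{y}\,\PP(\rho_{12}^2>t_y)-1\Big|\le\frac{D+1}{L-D}.
\]
\end{lemma}

\begin{proof}
For $z>0$ put $g(z)=1-e^{-z/m}$ and $h(z)=\sqrt{g(L)/g(z)}$. The function $g$ increases, while $g(z)/z$ decreases by concavity. Therefore
\begin{equation}\label{eq:key}
h(z)\ \text{ lies between }\ 1\ \text{ and }\ \sqrt{L/z}.
\end{equation}
Define $Z$ by $\rho_{12}^2=g(Z)$. Substituting $v=g(z)$ in $v^{-1/2}(1-v)^{m-1}dv/B(\frac12,m)$ shows that $Z$ has density
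\[
\frac{e^{-z}}{mB(\frac12,m)\sqrt{g(z)}}=\frac{e^{-z}h(z)}{K},\qquad z>0.
\]
Thus $K=\int_0^\infty e^{-z}h(z)\,dz$, and \eqref{eq:key} gives
\[
\frac34\le\int_0^Le^{-z}\,dz\le K\le\int_0^\infty e^{-z}\big(1+\sqrt{L/z}\big)\,dz=1+\sqrt{\pi L}.
\]
It follows that $T=L-\log(Ky)$ satisfies $|T-L|\le D$, and in particular $T>0$. Since $t_y=g(T)$ and $e^{-T}=Ky/p^2$,
\begin{equation}\label{eq:exact}
\PP(\rho_{12}^2>t_y)=\PP(Z>T)=\frac{y}{p^2}\int_0^\infty e^{-s}h(T+s)\,ds.
\end{equation}
By \eqref{eq:key} again,
\[
|h(T+s)-1|\le\Big|\frac{L}{T+s}-1\Big|\le\frac{D+s}{L-D}.
\]
Integrating against $e^{-s}ds$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $p$ be large and put $\varepsilon=(\log L)/L$, which has order $\log\log p/\log p$. All implied constants below are absolute.

If $x\ge m$, then $a_{p,n}+b_{p,n}x\ge1$ and both distribution functions equal one. If $x<m$, put $y=(1-x/m)^m$. Then $a_{p,n}+b_{p,n}x=t_y$ and $F_n(x)=e^{-y/2}$. So we must show that
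\begin{equation}\label{eq:goal}
\PP(\Wpn^2\le t_y)-e^{-y/2}=O(\varepsilon)\qquad\text{for all }y>0.
\end{equation}

Suppose first that $1/L\le y\le L$, and let $q=\PP(\rho_{12}^2>t_y)$. Lemma~\ref{lem:tail} applies with $D=O(\log L)$ and gives $\binom p2q=\frac y2\{1+O(\varepsilon)\}$, which is at least $y/4$. By Lemma~\ref{lem:birthday} and the mean value theorem,
\[
\big|\PP(\Wpn^2\le t_y)-e^{-y/2}\big|=O(y^2/p)+O(\varepsilon\,ye^{-y/4})=O(\varepsilon).
\]
Both terms on the left of \eqref{eq:goal} are nonincreasing in $y$ and take values in $[0,1]$. By the cases $y=1/L$ and $y=L$, both are $1-O(\varepsilon)$ for $y<1/L$, and both are $O(\varepsilon)$ for $y>L$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sharp}]
Take $x=0$, so that $y=1$, and let $q=\PP(\rho_{12}^2>t_1)$. Fix a large $p$ and let $n\to\infty$. Then $h(z)\to\sqrt{L/z}$, and \eqref{eq:key} justifies dominated convergence. Hence $\log K\to\ell=\frac12\log(\pi L)$, and by \eqref{eq:exact},
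\[
p^2q\ \longrightarrow\ \int_0^\infty e^{-s}\Big(1+\frac{s-\ell}{L}\Big)^{-1/2}ds\ \ge\ 1+\frac{\ell-1}{2L}.
\]
Here we used $(1+v)^{-1/2}\ge1-v/2$ for $v>-1$. Since $q=O(p^{-2})$ by Lemma~\ref{lem:tail}, Lemma~\ref{lem:birthday} gives
\[
\Delta_p\ge e^{-1/2}-\exp\Big\{-\frac12-\frac{\ell-1}{4L}\Big\}-O(1/p)
=\Big\{\frac{e^{-1/2}}{8}+o(1)\Big\}\frac{\log L}{L}
\]
as $p\to\infty$.
\end{proof}

\end{document}
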